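\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Sharp Degree Thresholds for Estimating Causal Effects in Block Models with Heterogeneous Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhadra and Schweinberger derived closed forms for causal effects under linear spillover and contagion, and suggested that the bias of design-based estimators might be remedied by bias reduction. We determine how far such remedies can go when the weights are bounded and unit-dependent, contagion is nonnegative, and the intercepts may depend on the network. Consider a degree-corrected block model with $N$ units, a fixed positive semidefinite block matrix, and degrees of order $d\gg\log N$. Some design and estimator are uniformly consistent for the total causal effect if and only if $d=o(N^{1/(\ell+1)})$, where $\ell$ is the length of the longest induced path in the graph of communities, taken to be at least one. Over all low-rank graphs of rank $K$, the threshold is $N^{1/(K+1)}$. Above it, and for a sufficiently large bound on the intercepts and noise, we find the worst-case error up to a factor of ten and attain it with an explicit estimator.
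\end{abstract}

\noindent{\it Keywords:} Interference, Markov Random Field, Minimax Risk, Peer Influence, Random Graph

\section{Introduction}

The effect of an intervention can travel farther through a population than an experiment can trace it. Suppose that an agency offers advice to some farmers ($X\in\{0,1\}$) and records fertilizer use ($Y\in\mathbb{R}$) in villages along a valley. Farmers pass the advice to their contacts (spillover) and imitate what their contacts do (contagion). If the advice matters in the first village only, then the last village is affected through a chain of imitations, each of which averages over many contacts. The average effect survives this averaging. The variation between farmers, from which the agency must learn the effect, shrinks at every step.

\citet{BS} study such settings through a linear model for conditional means. They express the total causal effect in closed form on low-rank graphs, including degree-corrected block models. Their simulations show that contagion biases the PC-balancing estimator of \citet{LW}, and they name bias reduction as a possible remedy. We ask whether \emph{any} design and estimator can recover the total causal effect on these graphs.

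\subsection{Contributions}

Without contagion, \citet{LW} attain an error of order $\sqrt{d/N}$ on sparse low-rank graphs with degrees of order $d$, whatever the fixed rank. With one contagion weight shared by all units, friends of friends identify the weight \citep{BDF}. In that setting \citet{HL} give lower bounds for estimating the coefficients, and \citet{WJ} show that two-stage least squares is consistent for $d=o(\sqrt N)$. Under heterogeneous contagion, \citet{Leung} and \citet{Menzel} estimate local exposure effects, and Menzel gives stylized examples of global effects that one experiment cannot identify. \citet{LL} study the mean outcome under heterogeneous contagion on random graphs. Minimax theory over all designs has been developed for neighborhood interference \citep{KHS,KA}. To our knowledge, no earlier work determines when the total causal effect is estimable under heterogeneous contagion on a given block model.

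We work in the model of Bhadra and Schweinberger with bounded unit-dependent weights, contagion weights in $[0,\delta]$ for some $\delta\in(0,1)$, intercepts that may depend on the network, and $d\gg\log N$. Our results are as follows:
\begin{enumerate}
\item For every degree-corrected block model satisfying Condition \ref{con:block}, uniformly consistent estimation is possible if and only if $d=o(N^{1/(\ell+1)})$. Here $\ell$ is the length of the longest induced path in the graph of communities, taken to be at least one. The lower bound covers all designs, and the Bernoulli design attains the threshold (Theorem \ref{thm:block}).
\item On low-rank graphs of rank $K$, the condition $d=o(N^{1/(K+1)})$ suffices, and it is necessary for some graphs of each rank (Theorem \ref{thm:rank}).
\item If $d^m=o(N)$ and $d^{m+1}\ge N$, an explicit estimator has asymptotic error at most
\begin{equation}\label{eq:r}
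r_m\coloneqq\frac{\delta}{1-\delta}\,q^{m-1},\qquad q\coloneqq\frac{1-\sqrt{1-\delta}}{1+\sqrt{1-\delta}}.
\end{equation}
For every rank $K\ge m$ there is a block model on which no design and estimator improve on $r_m/10$, once the bound on the intercepts and noise is large enough (Theorem \ref{thm:cheb}).
\end{enumerate}
In particular, no polynomial bound on the degrees guarantees that the total causal effect is estimable, however small $\delta>0$ is.

\subsection{Notation}

The adjacency matrix $Z$ is symmetric with zero diagonal, and $N_i$ is the degree of unit $i$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_\infty$ for the maximum norm, and $\langle S,J\rangle\coloneqq\tr(S^\top J)$. Let
\[
\lambda\coloneqq\norm{Z},\qquad A\coloneqq Z/\lambda,\qquad G\coloneqq\diag(1/N_1,\dots,1/N_N)\,Z,
\]
with $1/0\coloneqq0$. The vector of ones is $\one$, the indicator vector of a set $\V$ is $\one_\V$, and the $e_k$ are coordinate vectors. The length of a path or walk is its number of steps. The potential outcomes are $Y(x)\in\mathbb{R}^N$ for $x\in\{0,1\}^N$, and $Y\coloneqq Y(X)$.

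\section{Thresholds for Estimating Causal Effects}

We condition on the network, as is customary in design-based inference.

\begin{condition}\label{con:design}
Given $Z$, the interventions $X$ are independent of the potential outcomes. Their distribution, called the design, is chosen by the experimenter and may depend on $Z$ in any way. The data are one observation of $(X,Y,Z)$.
\end{condition}

\begin{condition}\label{con:outcome}
Fix $\delta\in(0,1)$ and $\sigma>0$. Given $Z$, each $Y(x)$ is square integrable and
\[
Y_i(x)=\alpha_i+\beta_i\,x_i+\gamma_i\,(Gx)_i+\delta_i\,(A\,Y(x))_i+\epsilon_i(x),\qquad \E[\epsilon_i(x)\mid Y_{-i}(x)]=0,
\]
where $\norm{\alpha}^2\le\sigma^2N$, $\norm{\beta}_\infty+\norm{\gamma}_\infty\le1$, $0\le\delta_i\le\delta$, and $\E[\epsilon_i(x)^2]\le\sigma^2$. We denote the set of all such models by $\mathcal F(Z)$.
\end{condition}

This is Condition 2 of \citet{BS} with the spectral scaling of their Corollaries 1 and 2, together with bounds on the unknowns. Put
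\[
\Delta\coloneqq\diag(\delta_1,\dots,\delta_N),\qquad M\coloneqq(I-\Delta A)^{-1},\qquad J\coloneqq M\,(\diag(\beta)+\diag(\gamma)\,G).
\]
Taking expectations gives $\mu(x)\coloneqq\E[Y(x)]=M\alpha+Jx$. Hence $J_{a,b}$ is the expected effect of $x_b$ on the outcome of unit $a$, and the total causal effect in the population is
\[
\tau_N\coloneqq\frac1N\,\one^\top J\,\one.
\]
It does not depend on the design. The effect $\tau_T$ of Bhadra and Schweinberger is the limit of the average of $\tau_N$ over $Z$. The best attainable error on the network $Z$ is
\[
R_N(Z)\coloneqq\inf_{\text{design}}\ \inf_{\widehat\tau}\ \sup_{F\in\mathcal F(Z)}\E_F|\widehat\tau-\tau_N|.
\]
Expectations $\E_F$ are conditional on $Z$. The symbols $O_P$ and $o_P$ refer to the distribution of $Z$, which we specify next.

\begin{condition}\label{con:rank}
The $Z_{i,j}$ ($i<j$) are independent Bernoulli$(P_{i,j})$, where $P=\rho_N\,\Xi\,\Xi^\top$, $\rho_N\in(0,1]$, $\Xi\in\mathbb{R}^{N\times K}$ with $K$ fixed, and all entries of $\Xi\,\Xi^\top$ lie in $[0,1]$. With $d\coloneqq N\rho_N$, we have $d/\log N\to\infty$ and $\min_i\sum_{j\ne i}P_{i,j}\ge p_{\min}\,d$ for a constant $p_{\min}>0$.
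\end{condition}

\begin{condition}\label{con:block}
Condition \ref{con:rank} holds with $P_{i,j}=\rho_N\,\eta_i\,\eta_j\,B_{c_i,c_j}$, where $c_i$ is the community of unit $i$ and $B\in[0,1]^{H\times H}$ is a fixed positive semidefinite matrix of rank $K$ with positive diagonal. The $\eta_i\in(0,1]$ and the proportions of units in the $H$ communities are bounded away from zero.
\end{condition}

The \emph{community graph} joins communities $k\ne l$ when $B_{k,l}>0$. A path in it is \emph{induced} if no two nonconsecutive vertices of the path are joined. Let $\ell$ be the length of the longest induced path, with $\ell\coloneqq1$ if the community graph has no edges.

\begin{theorem}\label{thm:block}
Let Conditions \ref{con:design}--\ref{con:block} be satisfied. Then:
\begin{enumerate}
\item There is a constant $c>0$ such that, with probability tending to one,
\[
R_N(Z)\ \ge\ c\,\min\left\{1,\ \sqrt{d^{\ell+1}/N}\right\}.
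\]
\item We have $R_N(Z)=O_P\big(\sqrt{d^{\ell+1}/N}+1/\sqrt d\big)$. Independent Bernoulli$(\pi)$ interventions suffice for this bound, for any fixed $\pi\in(0,1)$.
\end{enumerate}
Consequently, $R_N(Z)=o_P(1)$ if and only if $d=o(N^{1/(\ell+1)})$. In the range $N^{1/(\ell+2)}\le d\le N^{1/(\ell+1)}$, the minimax rate is $\sqrt{d^{\ell+1}/N}$.
\end{theorem}

For general low-rank graphs, the rank takes the place of $\ell$:

\begin{theorem}\label{thm:rank}
Let Conditions \ref{con:design}--\ref{con:rank} be satisfied. Then:
\begin{enumerate}
\item We have $R_N(Z)=O_P\big(\sqrt{d^{K+1}/N}+1/\sqrt d\big)$, again with independent Bernoulli$(\pi)$ interventions.
\item For every $K\ge1$ there is a block model of rank $K$ with $\ell=K$. For this model, $R_N(Z)=o_P(1)$ only if $d=o(N^{1/(K+1)})$.
\end{enumerate}
\end{theorem}

The estimators in the proofs of these upper bounds are constructed from $P$. This does not restrict the theorems: the minimax problem depends on $Z$ alone, so an approximate solution of it satisfies the same bounds without knowledge of $P$. We do not claim that the term $1/\sqrt d$ is necessary.

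To interpret the thresholds, suppose that no unit is isolated and let $g\coloneqq\gamma+\Delta A\beta$. Then
\begin{equation}\label{eq:hops}
\tau_N=\sum_{j=0}^\infty h_j,\qquad h_0\coloneqq\frac1N\,\one^\top\beta,\qquad h_j\coloneqq\frac1N\,\one^\top(\Delta A)^{j-1}g\quad(j\ge1).
\end{equation}
The term $h_j$ is the effect transmitted along walks of length $j$. Lemma \ref{lem:hop} shows that it can be estimated when $d^j=o(N)$, even if the walks are required to visit prescribed communities. The upper bounds say that walks of length at most $\ell+1$ or $K+1$ determine the whole series in a stable way. The lower bound says that walks of length $\ell+1$ are needed.

\section{Examples}

\subsection{Fully Connected Communities, Stars, Rings, and Chains}

Theorem \ref{thm:block} gives the following thresholds for $H\ge3$ communities. They do not depend on $\delta$, on the $\eta_i$, or on the sizes of the positive entries of $B$.
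\begin{center}
\begin{tabular}{lcc}
\toprule
Community graph & $\ell$ & $R_N(Z)=o_P(1)$ if and only if\\
\midrule
Complete & $1$ & $d=o(N^{1/2})$\\
Star & $2$ & $d=o(N^{1/3})$\\
Ring & $H-2$ & $d=o(N^{1/(H-1)})$\\
Chain & $H-1$ & $d=o(N^{1/H})$\\
\bottomrule
\end{tabular}
\end{center}
Each pattern occurs with a positive definite $B$, as required by \citet{BS}: it is enough to make the diagonal dominant. Among connected community graphs, only the complete graph has the threshold $\sqrt N$ familiar from homogeneous contagion. For every $a\in(0,1]$, a chain of $H\ge\max\{3,1/a\}$ communities rules out uniformly consistent estimation at $d=N^a$.

\subsection{A Chain with a Hub}

Add to a chain of $H\ge3$ villages a market town connected to all of them. The community graph now has diameter two, yet the chain remains an induced path, so the threshold is still $N^{1/H}$. The reason is that the residents of the town may not imitate anyone, in which case the shortcuts transmit nothing. Any set of communities can be switched off in this way, and the induced paths are exactly the paths that can become shortest paths as a result.

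\section{Statistical Implications}

\subsection{Model-Based Estimators}

The lower bound holds within Gaussian Markov random fields, so it applies to estimators that specify Condition \ref{con:outcome} correctly. When the community graph has an edge, it uses weights $\beta_i$, $\gamma_i$, and $\delta_i$ that are constant within communities.

The proof uses two features of Condition \ref{con:outcome}. First, the contagion weights may differ between communities. Second, the intercepts are unit-dependent and may be aligned with the network. The intercepts do not enter $\tau_N$, but they can mask the correlation that contagion induces between neighbors. We make no claim about the submodel with a common contagion weight, or about parametric models for the intercepts such as those of \citet{TFS} and \citet{BhSe}.

\subsection{Design-Based Estimators}\label{sec:design}

Above the threshold, the bias can still be reduced. Let the $X_i$ be independent Bernoulli$(\pi)$, let $\xi\coloneqq(X-\pi\one)/(\pi(1-\pi))$, and let $\widehat P$ be the truncation of $Z$ to its $K$ eigenvalues of largest modulus. Lemma \ref{lem:hop} provides estimators $\widehat h_j=Y^\top W_j\,\xi/N$ of the $h_j$, where $W_j$ is computed from $Z$ and $K$ alone. The first three matrices are
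\[
W_0=I,\qquad W_1=Z-\widehat P,\qquad W_2=(Z-\widehat P)^2-\diag(N_1,\dots,N_N).
\]
The sum $\widehat\tau^{PC}\coloneqq\widehat h_0+\widehat h_1$ is the Horvitz--Thompson estimator of the ego effect plus the PC-balancing estimator of the alter effect. Its bias has a closed form:

\begin{proposition}\label{prop:pc}
Let Conditions \ref{con:design}--\ref{con:rank} be satisfied with Bernoulli$(\pi)$ interventions and $d=o(N)$. Then $\widehat\tau^{PC}-\tau_N+\sum_{j\ge2}h_j\to0$ in probability. If $K=1$ and all units have the weights $(\beta,\gamma,\delta)$, then
\[
\sum_{j\ge2}h_j=\frac{\delta\,(\gamma+\beta\delta)}{1-\delta}\ \frac{(\one^\top\Xi)^2}{N\norm{\Xi}^2}+o_P(1).
\]
\end{proposition}

\citet{PY} prove a related result, namely that PC balancing recovers the local effect when the remaining interference operates through market prices.

Suppose that $d^m=o(N)$, so that $h_0,\dots,h_m$ can be estimated. Adding the estimates leaves a bias as large as $\delta^m/(1-\delta)$, and reweighting them does better. Let $V_n$ be the polynomial of degree $n$ with $V_n(\cos\phi)=\cos((n+\frac12)\phi)/\cos(\phi/2)$, the Chebyshev polynomial of the third kind. Define
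\begin{equation}\label{eq:p}
p(y)=\sum_{n=0}^{m-2}p_n\,y^n\coloneqq\frac{(1+q)^2}{1-q}\sum_{n=0}^{m-2}q^n\,V_n\!\left(\frac{2y}{\delta}-1\right),\qquad
\widehat\tau_m\coloneqq\widehat\tau^{PC}+\sum_{n=0}^{m-2}p_n\,\widehat h_{n+2},
\end{equation}
where empty sums are zero.

\begin{theorem}\label{thm:cheb}
Let Conditions \ref{con:design}--\ref{con:rank} be satisfied, fix $m\ge1$, and let $r_m$ be given by \eqref{eq:r}.
\begin{enumerate}
\item If $d^m=o(N)$, then under Bernoulli$(\pi)$ interventions
\[
\sup_{F\in\mathcal F(Z)}\E_F|\widehat\tau_m-\tau_N|\ \le\ r_m+o_P(1).
\]
\item For every $K\ge m$ there are a stochastic block model of rank $K$ and a constant $\sigma_0=\sigma_0(K,m,\delta)$ with the following property. If $d^{m+1}\ge N$ and $\sigma\ge\sigma_0$, then $R_N(Z)\ge r_m/10$ with probability tending to one.
\end{enumerate}
\end{theorem}

When both degree conditions hold and $\sigma$ is large, the worst-case asymptotic error over graphs of rank $K$ is therefore zero for $K<m$, by Theorem \ref{thm:rank}, and between $r_m/10$ and $r_m$ for every $K\ge m$. For $\delta=1/2$, each additional estimable step multiplies $r_m$ by $q=3-2\sqrt2\approx0.17$, whereas it only halves the bias of the unweighted sum.

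\section*{Supplementary Materials}

All proofs are in the supplement. They draw on several classical ideas. The lower bounds use the method of two fuzzy hypotheses \citep{Tsy} and the conditional autoregressions of \citet{Besag}. Splitting walk counts into a low-rank part and a small remainder is familiar from community detection \citep{Mas,BLM}. Summing a series through an annihilating polynomial goes back at least to \citet{CJ}. The combination of Chebyshev polynomials with tridiagonal worst cases comes from the study of banded inverses and iterative methods \citep{DMS,Nem,Nes}.

\newpage
\begin{center}
{\Large\bf Supplement}
\end{center}
\appendix
\numberwithin{equation}{section}

Constants $c,C>0$ may change from line to line. They may depend on the fixed quantities in the statements, but not on $N$, $Z$, or $F$. We take $N$ large and write $\kappa_j\coloneqq\sqrt{d^j/N}+1/\sqrt d$. Lemmas \ref{lem:hop}--\ref{lem:chain} appear at the end and do not rely on the theorems.

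Theorem 5.2 of \citet{LR} states that, for a graph with independent edges, $N\max_{i,j}P_{i,j}\le d$, and $d\ge\log N$, one has $\norm{Z-\E Z}\le C\sqrt d$ with probability at least $1-1/N$. The diagonal matrix $P-\E Z$ has norm at most one. Together with Chernoff's inequality and $d/\log N\to\infty$, this shows that the event
\[
\mathcal E\coloneqq\left\{\norm{Z-P}\le C\sqrt d\ \text{ and }\ p_{\min}\,d/2\le N_i\le2d\ \text{ for all }i\right\}
\]
has probability tending to one. We work on $\mathcal E$ throughout. There $p_{\min}d/2\le\lambda\le2d$, and also $p_{\min}d\le\norm P\le d$. The matrix $L\coloneqq P/\norm P$ has rank at most $K$, and
\begin{equation}\label{eq:basic}
\norm{A-L}\le\frac{2\norm{Z-P}}{\norm P}\le\frac{C}{\sqrt d},\qquad G=\diag(\lambda/N_i)\,A,\qquad \max_i\lambda/N_i\le C.
\end{equation}
Moreover, $\norm M\le1/(1-\delta)$, $\norm J\le C$, $\norm g\le\sqrt N$, and $|\tau_N|\le1/(1-\delta)$.

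\section{Proof of Theorem \ref{thm:block}}\label{sec:pf1}

\noindent\textit{Proof of Theorem 1.1.}
If the community graph has an edge, let $\V_0,\dots,\V_\ell$ be the communities along a longest induced path. Otherwise $\ell=1$, and we split one community into two sets $\V_0,\V_1$ of nearly equal size. In both cases there are no connections between $\V_k$ and $\V_l$ for $|k-l|\ge2$, so Lemma \ref{lem:lower} applies with $m=\ell$.

Let $D_k\coloneqq\diag(\one_{\V_k})$. All terms of the Neumann series are entrywise nonnegative, so the quantity $\Gamma$ in that lemma satisfies
\[
\Gamma\ \ge\ \frac{\delta^\ell}{N}\,\one^\top D_\ell A D_{\ell-1}\cdots A D_0\one\ \ge\ \frac{\delta^\ell}{N}\,\one^\top D_\ell L D_{\ell-1}\cdots L D_0\one-\frac C{\sqrt d}.
\]
Each $\V_k$ has at least $cN$ units, and the entries of $L$ between consecutive sets are at least $c/N$. Hence $\Gamma\ge c$, and Lemma \ref{lem:lower} gives the result.

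\medskip
\noindent\textit{Proof of Theorem 1.2.}
If $d^{\ell+1}>N$, the estimator $0$ satisfies the bound. Assume that $d^{\ell+1}\le N$.

\emph{Step 1: Reduction to finitely many parameters.}
Now let $D_k$ be the diagonal indicator matrix of community $k$, and let $U\in\mathbb{R}^{N\times H}$ have the orthonormal columns $D_k\eta/\norm{D_k\eta}$. Then
\begin{equation}\label{eq:factor}
L=UQU^\top,\qquad\norm U\le1,\qquad\norm Q\le1,\qquad\max_{i,k}|U_{i,k}|\le C/\sqrt N,
\end{equation}
where $Q_{k,l}$ is proportional to $\norm{D_k\eta}\,B_{k,l}\,\norm{D_l\eta}$. The matrix $Q$ has the same zero entries as $B$, and its other entries are at least $c$. Define
\[
u\coloneqq U^\top g/\sqrt N,\qquad f\coloneqq U^\top\Delta\one/\sqrt N,\qquad T\coloneqq U^\top\Delta U,\qquad v\coloneqq Q(I-TQ)^{-1}u.
\]
The triple $\theta=(u,f,T)$ lies in the compact set $\Theta$ of triples with $\norm u\le1$, $\norm f\le1$, and $T$ diagonal with $\norm T\le\delta$. Since $(\Delta L)^n=\Delta UQ(TQ)^{n-1}U^\top$ for $n\ge1$, and $\norm{M-(I-\Delta L)^{-1}}\le C/\sqrt d$, Equation \eqref{eq:hops} gives
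\begin{equation}\label{eq:reduce}
|\tau_N-h_0-h_1-f^\top v|\le C/\sqrt d.
\end{equation}

\emph{Step 2: Estimable quantities.}
A \emph{route} is a sequence $w=(k_0,\dots,k_n)$ of communities, of length $n\ge1$, with $Q(w)\coloneqq\prod_{s=1}^nQ_{k_s,k_{s-1}}>0$. Repetitions are allowed. Put
\[
v_w\coloneqq Q(w)\,u_{k_0}\Big(\prod_{s=1}^{n-1}T_{k_s,k_s}\Big)\,e_{k_n},
\]
so that $v=\sum_wv_w$ by the Neumann series. Let $\mathcal W$ be the finite set of routes of length at most $\ell$. Let $\Phi(\theta)$ be the vector that lists $u$ and, for all $w\in\mathcal W$, both $Tv_w$ and $f^\top v_w$.

Write $O_k\coloneqq\diag(\sqrt N\,Ue_k)$, which has bounded entries, and note that $D_kU=Ue_ke_k^\top$. In the notation of Lemma \ref{lem:hop}, replacing $A$ by $UQU^\top$ gives
\begin{equation}\label{eq:probe}
\begin{gathered}
u_k=h(O_k),\qquad f^\top v_w=h(D_{k_0},\dots,D_{k_n})+O(1/\sqrt d),\\
e_k^\top Tv_w=h(D_{k_0},\dots,D_{k_{n-1}},O_kD_{k_n})+O(1/\sqrt d).
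\end{gathered}
\end{equation}
Each functional has at most $\ell+1$ arguments. By Lemma \ref{lem:hop}, there is an estimator $\widehat\Phi$ with $\sup_F\E_F\norm{\widehat\Phi-\Phi(\theta)}=O_P(\kappa_{\ell+1})$.

\emph{Step 3: Short routes span $v$.}
We claim that, for every $\theta\in\Theta$, there are coefficients $a_w$, depending on $\theta$, such that
\begin{equation}\label{eq:span}
v=\sum_{w\in\mathcal W}a_w\,v_w,\qquad\sum_{w\in\mathcal W}|a_w|\le C.
\end{equation}
Let $w=(k_0,\dots,k_n)$ be any route. If $k_0=k_n$, let $w^*\coloneqq(k_0,k_0)$, which is a route because $B$ has a positive diagonal. Otherwise, let $w^*$ be a shortest path from $k_0$ to $k_n$ among the paths in the community graph that use only communities visited by $w$. A chord would shorten $w^*$, so $w^*$ is induced.

In both cases $w^*\in\mathcal W$. Its interior vertices are distinct, and each of them occurs among $k_1,\dots,k_{n-1}$. Thus every factor $T_{k,k}$ of $v_{w^*}$ also occurs in $v_w$. If $n^*\le\ell$ is the length of $w^*$, it follows that $v_w$ equals $v_{w^*}$ times a scalar of modulus at most
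\[
\delta^{\,n-n^*}\,Q(w)/Q(w^*)\ \le\ C\,\delta^n\,Q(w).
\]
The sum of $Q(w)$ over routes of length $n$ is $\one^\top Q^n\one\le H$. Summing over $n$ proves \eqref{eq:span}.

\emph{Step 4: Stability.}
Let $\theta,\theta'\in\Theta$ and $\varepsilon\coloneqq\norm{\Phi(\theta)-\Phi(\theta')}$. Primes denote quantities computed from $\theta'$. For $w\in\mathcal W$, the vector $v_w$ is the image of a block of $\Phi(\theta)$ under a linear map of norm at most one that does not depend on $\theta$. That block is $u$ if $w$ has length one, and otherwise it is $Tv_{w^-}$, where $w^-$ is $w$ without its last step. Hence $\norm{v_w-v_w'}\le\varepsilon$, and
\[
\norm{(T-T')v_w}\le\norm{Tv_w-T'v_w'}+\norm{T'(v_w-v_w')}\le2\varepsilon.
\]
Likewise $|(f-f')^\top v_w|\le2\varepsilon$. By \eqref{eq:span}, we obtain $\norm{(T-T')v}\le C\varepsilon$ and $|(f-f')^\top v|\le C\varepsilon$. Subtracting $v'=Q(u'+T'v')$ from $v=Q(u+Tv)$ gives
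\[
v-v'=(I-QT')^{-1}Q\,\big[(u-u')+(T-T')v\big],
\]
so $\norm{v-v'}\le C\varepsilon$. Therefore
\begin{equation}\label{eq:lip}
|f^\top v-f'^\top v'|\ \le\ |(f-f')^\top v|+\norm{v-v'}\ \le\ C\,\norm{\Phi(\theta)-\Phi(\theta')}.
\end{equation}

\emph{Step 5: The estimator.}
Let $\widehat\theta$ be a measurable minimizer of $\norm{\Phi(\cdot)-\widehat\Phi}$ over $\Theta$, with associated vectors $\widehat f$ and $\widehat v$. Then $\norm{\Phi(\widehat\theta)-\Phi(\theta)}\le2\norm{\widehat\Phi-\Phi(\theta)}$. By \eqref{eq:reduce}, \eqref{eq:lip}, and Lemma \ref{lem:hop}, the estimator $\widehat h_0+\widehat h_1+\widehat f^{\,\top}\widehat v$ has worst-case expected error $O_P(\kappa_{\ell+1})$.

\medskip
The last two claims of the theorem follow from these bounds. If $d^{\ell+1}/N\not\to0$, the lower bound is a positive constant along a subsequence. If $d^{\ell+2}\ge N$, then $1/d\le d^{\ell+1}/N$. \qed

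\section{Proof of Theorem \ref{thm:rank}}\label{sec:pf2}

\noindent\textit{Proof of Theorem 2.1.}
We may assume that $d^{K+1}\le N$. Take $U\coloneqq\sqrt{\rho_N/\norm P}\;\Xi$ and $Q\coloneqq I_K$. The rows of $\Xi$ have norm at most one and $\norm P\ge p_{\min}d$, so \eqref{eq:factor} holds. Define $u,f,T,v$ as in Section \ref{sec:pf1}, and let $T$ in $\Theta$ range over all symmetric matrices of norm at most $\delta$. Then \eqref{eq:reduce} holds with $v=(I-T)^{-1}u$.

In place of the vectors $v_w$, use $v_n\coloneqq T^{n-1}u$ for $n=1,\dots,K$. Equation \eqref{eq:probe} holds for $v_n$ with $D_{k_0},\dots,D_{k_n}$ replaced by $n+1$ identity matrices. Hence the corresponding vector $\Phi(\theta)$ can be estimated with error $O_P(\kappa_{K+1})$.

To verify \eqref{eq:span}, let $\chi(y)\coloneqq\det(yI-T)$. The coefficients of $\chi$ are bounded, and $\chi(1)\ge(1-\delta)^K$. So
\[
a(y)\coloneqq\frac{\chi(1)-\chi(y)}{(1-y)\,\chi(1)}
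\]
is a polynomial of degree $K-1$ with bounded coefficients. The Cayley--Hamilton theorem gives $a(T)=(I-T)^{-1}$, which proves \eqref{eq:span}. Since $v_1=u$ and $v_n=Tv_{n-1}$, Steps 4 and 5 apply without change.

\medskip
\noindent\textit{Proof of Theorem 2.2.}
Take $K+1$ communities of asymptotically equal size, $\eta=\one$, and $B=Q^{(K)}$ from Lemma \ref{lem:chain}. The rank is $K$, and the community graph is a path of length $K$. Apply Theorem \ref{thm:block}. \qed

\section{Proof of Proposition \ref{prop:pc}}

The first claim follows from \eqref{eq:hops} and Lemma \ref{lem:hop} with $j=0,1$. If $K=1$, then $L$ is the orthogonal projection onto the span of $\Xi$, and $\zeta\coloneqq\one^\top L\one/N=(\one^\top\Xi)^2/(N\norm\Xi^2)$. With common weights, \eqref{eq:basic} gives, for $j\ge2$,
\[
h_j=\frac{\delta^{j-1}}N\,\one^\top(\gamma A^{j-1}+\beta\delta A^j)\,\one=\delta^{j-1}(\gamma+\beta\delta)\,\zeta+O\big(j\,\delta^{j-1}/\sqrt d\big).
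\]
Summing over $j$ proves the second claim. \qed

\section{Proof of Theorem \ref{thm:cheb}}

We use the identities $\delta=4q/(1+q)^2$ and $1-\delta=(1-q)^2/(1+q)^2$.

\medskip
\noindent\textit{Proof of Theorem 3.1.}
Take $U,u,f,T$ from Section \ref{sec:pf2}, so that $h_{n+2}=f^\top T^nu+O(1/\sqrt d)$ for each fixed $n\ge0$. By \eqref{eq:reduce} and Lemma \ref{lem:hop},
\[
\E_F|\widehat\tau_m-\tau_N|\le|f^\top\varphi(T)\,u|+O_P(\kappa_m),\qquad\varphi(y)\coloneqq\frac1{1-y}-p(y),
\]
uniformly in $F$. The spectrum of $T=(\Delta^{1/2}U)^\top(\Delta^{1/2}U)$ lies in $[0,\delta]$. Hence
\[
|f^\top\varphi(T)\,u|\le\frac{\norm{\Delta^{1/2}\one}}{\sqrt N}\ \norm{\Delta^{1/2}U\varphi(T)}\le\max_{0\le y\le\delta}\sqrt{\delta y}\ |\varphi(y)|.
\]
Write $y=\delta\cos^2(\phi/2)$ with $\phi\in[0,\pi]$. Then $2y/\delta-1=\cos\phi$ and $1-y=(1-2q\cos\phi+q^2)/(1+q)^2$. Taking the real part of a geometric series gives
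\[
\sum_{n=0}^\infty q^n\cos\big((n+\tfrac12)\phi\big)=\frac{(1-q)\cos(\phi/2)}{1-2q\cos\phi+q^2}=\frac{1-q}{(1+q)^2}\ \frac{\cos(\phi/2)}{1-y}.
\]
Comparing with \eqref{eq:p} and using $\sqrt{\delta y}=\delta\cos(\phi/2)$, we obtain
\[
\sqrt{\delta y}\ |\varphi(y)|=\frac{\delta(1+q)^2}{1-q}\ \Big|\sum_{n\ge m-1}q^n\cos\big((n+\tfrac12)\phi\big)\Big|\le\frac{\delta(1+q)^2}{(1-q)^2}\,q^{m-1}=r_m.
\]

\noindent\textit{Proof of Theorem 3.2.}
Take communities $\V_0,\dots,\V_K$ whose proportions converge to $\nu_0,\dots,\nu_K>0$, with $\nu_0,\nu_m\ge0.45$. Let $Q_\infty\coloneqq Q^{(m)}\oplus I_{K-m}$, with $Q^{(m)}$ from Lemma \ref{lem:chain}. Let $\eta=\one$, and let $B$ be the multiple of $\diag(\nu)^{-1/2}Q_\infty\diag(\nu)^{-1/2}$ whose largest entry is one. This model has rank $K$ and satisfies Condition \ref{con:block}. Since $\norm{Q_\infty}=1$, the matrix $Q$ of Section \ref{sec:pf1} converges to $Q_\infty$.

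Apply Lemma \ref{lem:lower} to $\V_0,\dots,\V_m$. Replacing $A$ by $UQU^\top$ and using Lemma \ref{lem:chain}, we find that, on $\mathcal E$,
\[
\Gamma\ \longrightarrow\ \sqrt{\nu_0\nu_m}\ \big[(I-\delta Q^{(m)})^{-1}\big]_{m,0}\ \ge\ 0.225\,r_m.
\]
If $d^{m+1}\ge N$ and $\sigma\ge\sigma_0\coloneqq1/c_0$, then $t=1$ in Lemma \ref{lem:lower}. The result follows because $0.48\times0.225>0.1$. \qed

\section{Statement and Proof of Lemma \ref{lem:hop}}

For $j\ge1$ and diagonal matrices $E_1,\dots,E_j$, define
\[
h(E_1,\dots,E_j)\coloneqq\frac1N\,\one^\top E_j\,(\Delta A\,E_{j-1})\cdots(\Delta A\,E_1)\,g.
\]
Identity matrices give $h_j$. For $j=0$, let $h\coloneqq h_0$.

\begin{lemma}\label{lem:hop}
Let Conditions \ref{con:design}--\ref{con:rank} be satisfied with independent Bernoulli$(\pi)$ interventions. Fix $j\ge0$ with $d^j\le N$, and let $E_1,\dots,E_j$ be known diagonal matrices with uniformly bounded entries. There is a matrix $W$, depending only on $Z$, $K$, and $E_1,\dots,E_j$, such that $\widehat h\coloneqq Y^\top W\xi/N$ satisfies
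\[
\sup_{F\in\mathcal F(Z)}\E_F\big|\widehat h-h(E_1,\dots,E_j)\big|=O_P(\kappa_j).
\]
\end{lemma}

\noindent\textit{Proof.}
By scaling, assume that the entries of the $E_s$ lie in $[-1,1]$. For a walk $\omega=(i_0,\dots,i_n)$ in $Z$, put $J(\omega)\coloneqq\beta_{i_0}$ if $n=0$, and otherwise
\[
J(\omega)\coloneqq\Big(\frac{\delta_{i_1}\beta_{i_0}}\lambda+\frac{\gamma_{i_1}}{N_{i_1}}\Big)\prod_{s=2}^n\frac{\delta_{i_s}}\lambda.
\]
By the Neumann series, $J_{a,b}$ is the sum of $J(\omega)$ over all walks from $b$ to $a$. By \eqref{eq:basic}, $|J(\omega)|\le C(\delta/\lambda)^n$ with $C$ independent of $n$. In particular,
\begin{equation}\label{eq:l1}
\sum_{a,b}|J_{a,b}|\le C\sum_{n\ge0}\delta^n\,\one^\top A^n\one\le CN.
\end{equation}
For a walk of length $j$, let $E(\omega)\coloneqq\prod_{s=1}^j(E_s)_{i_s,i_s}$. Then $Nh$ is the sum of $E(\omega)J(\omega)$ over all walks of length $j$. A walk is \emph{non-backtracking} if $i_{s-1}\ne i_{s+1}$ for all $s$. Let $S_{a,b}$ be the sum of $E(\omega)$ over the non-backtracking walks of length $j$ from $b$ to $a$.

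\emph{Step 1: The matrix $S$ isolates $h$.}
The inner product $\langle S,J\rangle$ is the sum of $E(\omega')J(\omega)$ over pairs of walks with the same first vertex and the same last vertex, where $\omega'$ is non-backtracking of length $j$ and $\omega$ has any length $n$. There are three kinds of pairs.

(a) The pairs with $\omega=\omega'$ contribute $Nh$, less the terms of the backtracking walks. There are at most $jN(2d)^{j-1}$ such walks, so the difference is at most $CN/d$.

(b) For a given $n>j$, the pairs contribute at most $C\delta^n\tr(Z^jA^n)$ in absolute value. All eigenvalues of $A$ lie in $[-1,1]$. By \eqref{eq:basic}, all but $K$ of them have modulus at most $C/\sqrt d$. Since $j+n\ge2j+1$,
\[
\tr(Z^jA^n)=\lambda^j\tr(A^{j+n})\le(2d)^j\big(K+N(C/\sqrt d)^{2j+1}\big)\le C\big(d^j+N/\sqrt d\big),
\]
with $C$ independent of $n$. The total over $n>j$ is thus at most $C(d^j+N/\sqrt d)$.

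(c) Suppose that $n\le j$ and $\omega\ne\omega'$. In a tree, a non-backtracking walk is strictly shorter than every other walk with the same endpoints. So the union of $\omega$ and $\omega'$ is a connected graph with a cycle. If it has $n_1$ vertices and $n_2$ edges, then $n_1\le n_2\le j+n$. There are boundedly many patterns of coincidences among the vertices of the two walks. For each pattern, the expected number of pairs in $Z$ is at most $N^{n_1}\rho_N^{n_2}\le d^{j+n}$. By Markov's inequality, the number of pairs is $O_P(d^{j+n})$, and this number does not depend on $F$. Each pair contributes at most $Cd^{-n}$, so the total is $O_P(d^j)$.

Combining (a)--(c) gives
\begin{equation}\label{eq:bias}
\sup_F\big|\langle S,J\rangle/N-h\big|=O_P\big(d^j/N+1/\sqrt d\big).
\end{equation}

\emph{Step 2: Removing the low-rank part.}
For $j=0$, take $W\coloneqq S=I$. For $j\ge1$, inclusion--exclusion gives
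\[
S=\sum_{\mathcal I\subseteq\{1,\dots,j-1\}}(-1)^{|\mathcal I|}\,S_{\mathcal I},
\]
where $S_{\mathcal I}$ sums $E(\omega)$ over the walks of length $j$ with $i_{s-1}=i_{s+1}$ for all $s\in\mathcal I$. A maximal run of consecutive elements of $\mathcal I$ forces a segment of the walk to oscillate on one edge, and different runs give segments with no step in common. A segment with an even number of steps returns to its start, and contributes a diagonal matrix with entries bounded by $2d$. A segment with an odd number of steps, like an unconstrained step, contributes $Z$ multiplied on both sides by diagonal matrices with entries in $[-1,1]$.

Thus $S_{\mathcal I}$ is a product of $j_1$ factors $Z$, of $j_2$ diagonal factors bounded by $2d$, and of diagonal factors bounded by one, where $j_1+2j_2\le j$. Define $W$ by replacing every factor $Z$ in these products by $Z-\widehat P$, leaving the diagonal factors unchanged. Define $W^*$ in the same way with $Z-P$. Since $\widehat P$ is a best approximation of rank $K$, we have $\norm{Z-\widehat P}\le\norm{Z-P}\le C\sqrt d$, and so
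\begin{equation}\label{eq:W}
\norm W+\norm{W^*}\le C\,d^{j/2}.
\end{equation}

The difference $S-W^*$ is a signed sum of boundedly many products, each containing a factor $P$, whose entries are at most $d/N$. Apart from diagonal factors bounded by one, there are at most $j-1$ other factors, and each has absolute row and column sums at most $2d$. So the entries of $S-W^*$ are bounded by $Cd^j/N$, and \eqref{eq:l1} gives $|\langle S-W^*,J\rangle|\le Cd^j$.

The difference $W-W^*$ has bounded rank, because $\widehat P-P$ has rank at most $2K$. Hence $|\langle W-W^*,J\rangle|\le C\norm{W-W^*}\,\norm J\le Cd^{j/2}$. It follows that \eqref{eq:bias} holds with $W$ in place of $S$.

\emph{Step 3: Mean and variance.}
We have $\epsilon(x)=(I-\Delta A)(Y(x)-\mu(x))$. By Condition \ref{con:outcome} and $A_{i,i}=0$, the covariance of $\epsilon_i(x)$ and $Y_k(x)$ is zero for $k\ne i$ and is $\E[\epsilon_i(x)^2]$ for $k=i$. Hence $\operatorname{Cov}(Y(x))=M\diag(\E[\epsilon_i(x)^2])$, which has norm at most $\sigma^2/(1-\delta)$. Now write
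\[
N\widehat h=\mu(\pi\one)^\top W\xi+\pi(1-\pi)\,\xi^\top J^\top W\xi+(Y-\mu(X))^\top W\xi,
\]
where $\mu(\pi\one)\coloneqq M\alpha+\pi J\one$ has norm at most $C\sqrt N$. The first and third terms have mean zero and variance at most $CN\norm W^2$. The second has mean $\langle W,J\rangle$. It is a quadratic form in independent, bounded, centered variables, so its variance is at most $C\langle J^\top W,J^\top W\rangle\le CN\norm W^2$. By \eqref{eq:W}, the variance of $\widehat h$ is at most $Cd^j/N$. Together with Step 2 and $d^j\le N$, this proves the lemma. \qed

\section{Statement and Proof of Lemma \ref{lem:lower}}

\begin{lemma}\label{lem:lower}
Let Conditions \ref{con:design}--\ref{con:rank} be satisfied, let $\mathcal E$ occur, and fix $m\ge1$. Let $\V_0,\dots,\V_m$ be disjoint sets of units with no connections between $\V_k$ and $\V_l$ for $|k-l|\ge2$. Define
\[
\Delta_1\coloneqq\delta\diag(\one_{\V_0\cup\dots\cup\V_m}),\qquad\Gamma\coloneqq\frac1N\,\one_{\V_m}^\top(I-\Delta_1A)^{-1}\one_{\V_0}.
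\]
There is a constant $c_0>0$, depending only on $K$, $m$, $\delta$, and $p_{\min}$, such that
\[
R_N(Z)\ge0.48\,t\,\Gamma,\qquad t\coloneqq\min\Big\{1,\ c_0\sigma,\ c_0\sigma\sqrt{d^{m+1}/N}\Big\}.
\]
\end{lemma}

\noindent\textit{Proof.}
In this proof, constants do not depend on $\sigma$.

\emph{Step 1: Two hypotheses.}
Let $\Delta_0\coloneqq\delta\diag(\one_{\V_0\cup\dots\cup\V_{m-1}})$ and $D\coloneqq\diag(\one_{\V_0})$. Under hypothesis $b\in\{0,1\}$, take $\beta=0$, $\gamma=t\one_{\V_0}$, and $\Delta=\Delta_b$. Put $M_b\coloneqq(I-\Delta_bA)^{-1}$ and $J_b\coloneqq tM_bDG$. The total causal effect is $\tau^{(b)}=t\,\one^\top M_b\one_{\V_0}/N$. We have $M_1\ge M_0$ entrywise, and the rows of $M_0$ indexed by $\V_m$ are rows of the identity. Therefore
\[
\tau^{(1)}-\tau^{(0)}\ge t\,\Gamma.
\]

\emph{Step 2: The difference $J_1-J_0$ is nearly of bounded rank.}
By induction on $n\le m-1$, the matrices $(\Delta_1A)^nD$ and $(\Delta_0A)^nD$ are equal, and their nonzero rows lie in $\V_0\cup\dots\cup\V_n$. Indeed, one more step reaches only $\V_0\cup\dots\cup\V_{n+1}$ and units outside all the $\V_k$. Both $\Delta_b$ vanish on the latter, and they agree on the former as long as $n+1\le m-1$. The first $m$ terms of the two Neumann series thus cancel, and
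\[
J_1-J_0=t\,\big[M_1(\Delta_1A)^m-M_0(\Delta_0A)^m\big]\,D\,\diag(\lambda/N_i)\,A.
\]
Each of the two products displays $m+1$ factors $A$, and all other factors have bounded norm. Replace the displayed factors $A$ by $A-L$, one at a time. This changes each product by a matrix of rank at most $(m+1)K$, and by \eqref{eq:basic} it leaves a matrix of norm at most $Cd^{-(m+1)/2}$. Hence there is an orthogonal projection $\Pi$ of rank at most $k_*\coloneqq2(m+1)K$ such that
\begin{equation}\label{eq:near}
\norm{(I-\Pi)(J_1-J_0)}\le Ct\,d^{-(m+1)/2},\qquad\norm{J_1-J_0}\le Ct.
\end{equation}

\emph{Step 3: Gaussian Markov random fields.}
Let $s^2\coloneqq\sigma^2/(400(1+k_*))$ and
\[
\Sigma_b\coloneqq s^2(1-\delta)\,M_b\Delta_b=s^2(1-\delta)\,\Delta_b^{1/2}\big(I-\Delta_b^{1/2}A\Delta_b^{1/2}\big)^{-1}\Delta_b^{1/2}.
\]
This matrix is symmetric and satisfies $0\preceq\Sigma_b\preceq s^2I$. For a fixed vector $\alpha$, define
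\[
Y(x)\coloneqq M_b\alpha+J_bx+\zeta,\qquad\zeta\sim\mathcal N(0,\Sigma_b).
\]
The residual vector is $\epsilon=(I-\Delta_bA)\zeta$, and $\operatorname{Cov}(\epsilon,\zeta)=s^2(1-\delta)\Delta_b$ is diagonal. So $\epsilon_i$ is independent of $Y_{-i}(x)$, and its variance is at most $s^2(1-\delta)\delta\le\sigma^2$. This model belongs to $\mathcal F(Z)$ whenever $\norm\alpha^2\le\sigma^2N$.

\emph{Step 4: Priors on the intercepts.}
Let $\Omega\coloneqq s^2(I+N\Pi)$. Under hypothesis $b$, draw $\alpha$ so that $M_b\alpha\sim\mathcal N(0,\Omega-\Sigma_b)$, independently of $\zeta$ and $X$. Since $\norm{M_b^{-1}}\le2$,
\[
\E\norm\alpha^2\le4\tr(\Omega)\le4s^2N(1+k_*)=\sigma^2N/100.
\]
Thus $\norm\alpha^2>\sigma^2N$ has prior probability at most $0.01$.

After averaging over the prior, $Y$ given $X=x$ has the distribution $\mathcal N(J_bx,\Omega)$. By Pinsker's inequality, \eqref{eq:near}, and $\norm x\le\sqrt N$, the total variation distance between these two distributions is at most
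\[
\frac12\,\norm{\Omega^{-1/2}(J_1-J_0)x}\ \le\ \frac{Ct}{s}\left(\sqrt{\frac N{N+1}}+\sqrt{\frac N{d^{m+1}}}\right)\ \le\ C\,c_0.
\]
Choose $c_0$ so that this is at most $0.02$. The bound holds for every $x\in\{0,1\}^N$, and the design is the same under both hypotheses. So it also holds for the joint distributions of $(X,Y)$, whatever the design.

Finally, condition each prior on $\norm\alpha^2\le\sigma^2N$. This moves each joint distribution by at most $0.01$ in total variation. We obtain two mixtures of members of $\mathcal F(Z)$ at distance at most $0.04$, on which $\tau_N$ equals $\tau^{(0)}$ and $\tau^{(1)}$, respectively. Integrating $|\widehat\tau-\tau^{(0)}|+|\widehat\tau-\tau^{(1)}|\ge t\Gamma$ against the minimum of the two densities shows that the two average risks sum to at least $0.96\,t\Gamma$. One of them is at least $0.48\,t\Gamma$. \qed

\medskip
Units with $\delta_i=0$ have conditional variance zero in Step 3. Nondegenerate fields can be used instead: for fixed $Z$ and $\Omega$, replace the zero diagonal entries of $\Delta_0$ and $\Delta_1$ by a sufficiently small positive number. Then the $\Sigma_b$ are positive definite, and by continuity the bound changes by an arbitrarily small amount.

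\section{Statement and Proof of Lemma \ref{lem:chain}}

\begin{lemma}\label{lem:chain}
For every $m\ge1$ and $\delta\in(0,1)$ there is a positive semidefinite tridiagonal matrix $Q^{(m)}$, indexed by $0,\dots,m$, with positive entries on its three diagonals, rank $m$, norm one, and
\[
\big[(I-\delta Q^{(m)})^{-1}\big]_{m,0}=r_m/2.
\]
\end{lemma}

\noindent\textit{Proof.}
For $m=1$, take the $2\times2$ matrix with all entries $1/2$. It is a projection, so $(I-\delta Q^{(1)})^{-1}=I+\delta Q^{(1)}/(1-\delta)$, as required.

For $m\ge2$, let $a\coloneqq\sqrt{(1+q)/2}$ and $b\coloneqq\sqrt{1-q}/2$, so that $a^2+2b^2=1$. Define $Q^{(m)}\coloneqq\sum_{k=1}^mw_kw_k^\top$, where
\[
w_1\coloneqq a\,e_0+b\,e_1,\qquad w_k\coloneqq\tfrac12(e_{k-1}+e_k)\quad(1<k<m),\qquad w_m\coloneqq b\,e_{m-1}+a\,e_m.
\]
The $w_k$ are linearly independent, so the rank is $m$. The nonnegative symmetric matrix $Q^{(m)}$ fixes the positive vector $(a/(2b),1,\dots,1,a/(2b))^\top$, so its norm is one.

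Define $\psi$ and $y_1,\dots,y_m$ by
\[
\psi_0\coloneqq\frac1{2ab},\qquad\psi_k\coloneqq q^{-k}\quad(0<k<m),\qquad\psi_m\coloneqq\frac{q^{-m}(1+q^2)}{4ab},\qquad y_k\coloneqq\frac{q^{-k}(1+q)}4.
\]
Substitution gives $b\,w_1^\top\psi=y_1$, $\frac12w_k^\top\psi=y_k$ for $1<k<m$, and $b\,w_m^\top\psi=y_m$. Using $\delta=4q/(1+q)^2$, we obtain
\begin{align*}
\delta\,(Q^{(m)}\psi)_0&=\delta\,a\,y_1/b=\psi_0,\\
\delta\,(Q^{(m)}\psi)_k&=\delta\,(y_k+y_{k+1})=\psi_k\qquad(0<k<m),\\
\delta\,(Q^{(m)}\psi)_m&=\delta\,a\,y_m/b=\frac{2q^{1-m}}{4ab}.
\end{align*}
Thus $(I-\delta Q^{(m)})\psi=q^{-m}(1-q)^2\,e_m/(4ab)$. By symmetry,
\[
\big[(I-\delta Q^{(m)})^{-1}\big]_{m,0}=\frac{4ab\,q^m}{(1-q)^2}\,\psi_0=\frac{2q^m}{(1-q)^2}=\frac{r_m}2,
\]
because $\delta/(1-\delta)=4q/(1-q)^2$. \qed

\end{document}
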